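\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sH}{\mathsf{H}}

\title{A Short Proof of the McKean--Vlasov Limit for Networks with
Asymmetric Stochastic Edges and Row-Consistent Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

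\begin{document}
\maketitle

\begin{abstract}
Mean-field theory replaces the input to a particle by a deterministic average.
Avitabile and MacLaurin recently stated such a limit for neural networks in
which each directed edge carries a diffusion driven by the presynaptic neuron:
the empirical measure of the paths converges almost surely to a McKean--Vlasov
law. We give a short proof, using one It\^o estimate and one auxiliary network.
The drifts are locally and one-sidedly Lipschitz, the interaction and noise
coefficients are bounded and Lipschitz, the forcing is bounded and continuous in
space, and the rows of the connectivity matrix approach a continuous kernel. The
original statement is false without one further condition: the initial
distribution of the edges entering a neuron must be asymptotically determined by
its position. We assume this condition, and prove that it is necessary for the
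limit to hold for all admissible coefficients.
\end{abstract}

\section{Introduction}

In the classical theory of interacting diffusions, each particle feels the
present state of all the others. The mean-field limit is then obtained by
freezing the interaction and driving the frozen particles with the original
noise \cite{Sz}. This method extends to fixed inhomogeneous random graphs
\cite{Lu}, and neural field equations have been derived from networks on such
graphs \cite{AM0}. A synapse, however, filters and delays the signal that it
carries, so it is natural to give each edge a state of its own.

Avitabile and MacLaurin \cite{AM} consider $n$ neurons and $n^2$ directed edges,
all of which solve stochastic differential equations. An edge is influenced only
by the neuron that it leaves. Their main result \cite[Theorem 3.1]{AM} asserts
that an autonomous McKean--Vlasov system is well posed, and that its law is the
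almost sure limit of the empirical measure on path space. Their argument uses
two auxiliary networks, time changes of martingales and a conditional Sanov
theorem to obtain convergence in $L^2([0,T])$. Stopping times and H\"older
estimates then upgrade this to the uniform topology.

The purpose of this paper is to give a simpler proof. We retain the coupling
with a frozen network from \cite{Sz,AM}, and base everything on one pathwise
inequality. Let $Y_t$ be the squared distance between two solutions, and $S_t$
its running maximum. It\^o's formula for
\[
S_t+Y_t^2/S_t
\]
has no $dS_t$ term and a nonnegative coefficient in front of $dY_t$. A one-sided
Lipschitz condition therefore controls the supremum norm directly, up to a
martingale. Taking expectations gives well-posedness. Averaging over the edges
makes the martingale small, and gives almost sure convergence. No path
regularity, change of topology, time change or large deviation theorem is
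needed.

The statement of \cite[Theorem 3.1]{AM} has to be corrected before it can be
proved. It assumes that the initial empirical measure of \emph{all} the edges
converges, whereas a neuron sees only its own row of incoming edges. Example
\ref{ex} satisfies all the hypotheses of \cite{AM} and violates the conclusion.
We therefore add a condition on the rows, a stronger form of which is used
implicitly in \cite[Section 6.4]{AM}. No weaker condition on the initial data
would do: by Proposition \ref{prop:nec}, the conclusion holds for all admissible
coefficients only if ours is satisfied.

The functional above is due to J.~Zhou \cite{Zh1}, who introduced it as a smooth
substitute for the squared supremum norm in path-dependent Hamilton--Jacobi
equations; see \cite{Zh2} for the second-order theory. The cancellation of the
$dS_t$ term is familiar from Az\'ema--Yor martingales \cite{AY}, and related
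pathwise maximal inequalities are proved in \cite{ABPST,BS}. Our combination of
the exponential martingale inequality with the Borel--Cantelli lemma is a
standard device of stochastic stability theory \cite{Mao}.

Several other works treat dynamic edges. Bayraktar and Wu \cite{BW} study nodes
and edges with countable state spaces. Closest to the present model, Fournier
and D.~Zhou \cite{FZ} allow diffusive edges that depend on both endpoints. They
prove coupling estimates in expectation, for globally Lipschitz coefficients and
random initial data of Aldous--Hoover form. Cabrera-Nyst and Poyato \cite{CP}
treat weights that solve ordinary differential equations, and obtain
subsequential limits described by probability-graphons. These results do not
contain the almost sure limit considered here, and we do not use them.

Section \ref{sec:model} specifies the network and Section \ref{sec:main} states
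the results. Section \ref{sec:app} applies them to common initial data and to
random graphs. In Section \ref{sec:outline} we deduce the main theorem from four
lemmas, which are proved in Section \ref{sec:details}. The appendices contain
the proofs of two complements, neither of which is needed for the main theorem.

\subsection{Notation}
Fix $T>0$ and a compact metric space $(\cE,d_\cE)$. Put $\XX=\R^d\times\R^c$ and
$\cC=C([0,T],\XX)$. Vectors and matrices carry the Euclidean norm, and
$\|X\|_t=\sup_{s\le t}\|X_s\|$ for a path $X$. Spaces $\cP(\cdot)$ of
probability measures carry the weak topology, and $m(\psi)=\int\psi\,dm$. As in
\cite{AM}, $d_W$ is the Wasserstein distance on $\cP(\cE\times\cE\times\cC)$
with cost
\[
1\wedge\big(d_\cE(x,x')+d_\cE(y,y')+\|z-z'\|_T+\|u-u'\|_T\big).
\]
It metrizes weak convergence. Indices $j,k$ range over $\{1,\dots,n\}$, and we
usually suppress dependence on $n$. All Brownian motions are relative to a
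filtration $(\mathcal F_t)$ satisfying the usual conditions. The constant $C$
may change from line to line, and depends only on $T$, the dimensions and the
coefficients.

\section{Model Outline}\label{sec:model}

Neuron $j$ has a position $x^j\in\cE$ and a state $u^j_t\in\R^c$. The edge from
$k$ to $j$ has a state $z^{jk}_t\in\R^d$ and a weight
$J^{jk}=\varphi_n^{-1}K^{jk}\in\R^{c\times c}$, where $\varphi_n>0$ is a
sparsity factor. Positions, weights and initial states are deterministic. The
dynamics is
\begin{equation}\label{eq:net}
\begin{aligned}
du^j_t&=\big(f(u^j_t)+I(t,x^j)+N^j_t\big)dt+\sigma(x^j,u^j_t)\,dW^j_t,\\
dz^{jk}_t&=G(x^j,x^k,z^{jk}_t,u^k_t)\,dt
 +\gamma(x^j,x^k,z^{jk}_t,u^k_t)\,dW^{jk}_t,\\
N^j_t&=n^{-1}\sum_kJ^{jk}F(x^j,x^k,u^j_t,z^{jk}_t).
\end{aligned}
\end{equation}
The $W^j$ and $W^{jk}$ are mutually independent Brownian motions in $\R^c$ and
$\R^d$. Nothing is assumed about the joint law of the noises for different $n$.
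We write $X^{jk}=(z^{jk},u^k)$.

\begin{hypothesis}\label{H:pos}
The measures $n^{-1}\sum_j\delta_{x^j}$ converge to some $\mu_\cE\in\cP(\cE)$.
\end{hypothesis}

\begin{hypothesis}\label{H:graph}
For some continuous $\cK:\cE\times\cE\to\R^{c\times c}$ we have
$\delta_n:=n^{-1}\sum_jQ^j\to0$, where
\[
Q^j=\sup_{\alpha^1,\dots,\alpha^n\in[-1,1]^c}
\Big\|n^{-1}\sum_k\big(J^{jk}-\cK(x^j,x^k)\big)\alpha^k\Big\|^2 .
\]
\end{hypothesis}

\begin{hypothesis}\label{H:coef}
The functions $F,\sigma,\gamma$ are bounded and Lipschitz. The forcing $I$ is
bounded, Borel, and continuous in the position. The functions $f,G$ are locally
Lipschitz, and
\begin{align*}
\langle u-u',f(u)-f(u')\rangle&\le C\|u-u'\|^2,\\
\langle z-z',G(x,y,z,u)-G(x',y',z',u')\rangle
&\le C\|z-z'\|\big(\|z-z'\|+\|u-u'\|+\ell\big),
\end{align*}
where $\ell=d_\cE(x,x')+d_\cE(y,y')$.
\end{hypothesis}

An equation with locally Lipschitz coefficients (uniformly in time), bounded
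diffusion and a drift $a$ satisfying
$\langle\xi,a(t,\xi)\rangle\le C(1+\|\xi\|^2)$ has a pathwise unique global
strong solution \cite[Theorem 3.1.1]{LR}. This applies to \eqref{eq:net} and to
the frozen equations below.

\begin{hypothesis}\label{H:init}
For some Borel map $q:\cE\times\cE\to\cP(\XX)$,
\[
n^{-2}\sum_{j,k}\delta_{(x^j,x^k,X^{jk}_0)}\longrightarrow
\mu_\cE(dx)\,\mu_\cE(dy)\,q_{xy}(d\xi).
\]
\end{hypothesis}

\begin{remark}
These hypotheses are taken from \cite{AM}. We omit the assumptions made there
that $\cE$ is a manifold, that $f$ is bounded, that $J$ satisfies a quadratic
form bound, and that the initial data have bounded second moments. No regularity
of $I$ is specified in \cite{AM}; in \cite{AM0} it is continuous. The supremum
defining $Q^j$ is printed in \cite{AM} over a single cube, but the summand and
its use in Section 6.3 of that paper require one vector $\alpha^k$ for each $k$.
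\end{remark}

Our last hypothesis is the additional one. Define the initial rows and their
limiting counterparts in $\cP(\cE\times\XX)$ by
\[
\rho^{n,j}=n^{-1}\sum_k\delta_{(x^k,X^{jk}_0)},\qquad
\rho_x(dy,d\xi)=\mu_\cE(dy)\,q_{xy}(d\xi).
\]

\begin{hypothesis}[Row consistency]\label{H:row}
The measures $n^{-1}\sum_j\delta_{(x^j,\rho^{n,j})}$ on
$\cE\times\cP(\cE\times\XX)$ converge to the law of $(x,\rho_x)$ with
$x\sim\mu_\cE$.
\end{hypothesis}

If $x\mapsto\rho_x$ is continuous, this says that $\rho^{n,j}$ is close to
$\rho_{x^j}$ for all but a vanishing fraction of the $j$. The argument of
\cite[Section 6.4]{AM} requires such closeness for every $j$. We do not assume
that $q$ or $x\mapsto\rho_x$ is continuous.

\section{Main Results}\label{sec:main}

The object of interest is the empirical measure
\[
\hat\mu^n=n^{-2}\sum_{j,k}\delta_{(x^j,x^k,X^{jk})}\in\cP(\cE\times\cE\times\cC).
\]
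To describe its limit, take for each $\eta,\theta\in\cE$ an
$\mathcal F_0$-measurable initial state with law $q_{\eta\theta}$ and
independent Brownian motions $W_{\eta\theta},W_\theta$. We seek continuous
adapted processes $X_{\eta\theta}=(z_{\eta\theta},u_{\eta\theta})$ with these
initial states, whose laws depend measurably on $(\eta,\theta)$, such that
\begin{equation}\label{eq:lim}
\begin{aligned}
dz_{\eta\theta,t}&=G(\eta,\theta,X_{\eta\theta,t})\,dt
 +\gamma(\eta,\theta,X_{\eta\theta,t})\,dW_{\eta\theta,t},\\
du_{\eta\theta,t}&=\big(f(u_{\eta\theta,t})+I(t,\theta)
 +H(\theta,u_{\eta\theta,t},\mu_{\theta,t})\big)dt
 +\sigma(\theta,u_{\eta\theta,t})\,dW_{\theta,t}.
\end{aligned}
\end{equation}
Here $\mu_\eta(d\theta,dX)=\mu_\cE(d\theta)\,\PP(X_{\eta\theta}\in dX)$, the
measure $\mu_{\eta,t}\in\cP(\cE\times\XX)$ is its marginal at time $t$, and
\[
H(x,v,m)=\int\cK(x,y)F(x,y,v,z)\,m(dy,dz,du).
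\]
Finally, put $\mu(d\eta,d\theta,dX)=\mu_\cE(d\eta)\,\mu_\eta(d\theta,dX)$.

\begin{theorem}\label{thm}
Under Hypotheses \ref{H:pos}--\ref{H:init}, the system \eqref{eq:lim} has a
solution, and each $X_{\eta\theta}$ is unique up to indistinguishability. If
Hypothesis \ref{H:row} also holds, then almost surely
\begin{equation}\label{eq:main}
\lim_{n\to\infty}d_W(\hat\mu^n,\mu)=0.
\end{equation}
\end{theorem}

In \cite{AM}, \eqref{eq:main} is asserted without Hypothesis \ref{H:row}. The
following example shows that it can then fail.

\begin{example}\label{ex}
Let $c=d=1$, $\cE=\R/\mathbb Z$, $x^j=j/n$ and $K^{jk}=\cK=\varphi_n=1$. Take
\[
f=I=\sigma=G=\gamma=0,\qquad F(x,y,v,z)=\sin(\pi z/2),\qquad
u^j_0=0,\qquad z^{jk}_0=(-1)^j.
\]
Every hypothesis of \cite{AM} holds, with
$q_{xy}=\frac12(\delta_{(1,0)}+\delta_{(-1,0)})$. In \eqref{eq:lim} the term $H$
vanishes, so $u_{\eta\theta}\equiv0$. In the network, $u^j_t=(-1)^jt$. Hence
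$d_W(\hat\mu^n,\mu)\ge1\wedge T$ for every $n$.
\end{example}

In fact Theorem \ref{thm} covers all the initial data for which the assertion of
\cite{AM} is true.

\begin{proposition}\label{prop:nec}
Fix positions and initial states satisfying Hypotheses \ref{H:pos} and
\ref{H:init}. Suppose that \eqref{eq:main} holds for all $F,G$ allowed by
Hypothesis \ref{H:coef}, in the special case $K^{jk}=\cK=\mathrm{Id}$,
$\varphi_n=1$, $f=I=\sigma=\gamma=0$. Then Hypothesis \ref{H:row} holds.
\end{proposition}

These special models also satisfy the omitted assumptions of \cite{AM} on $f$
and $J$. The proof is in Appendix \ref{app:nec}.

\section{Applications}\label{sec:app}

\subsection{Initial Data}
Suppose that $z^{jk}_0$ is a fixed continuous function of $(x^j,x^k,u^k_0)$, as
when all synapses start at rest. Then $\rho^{n,j}$ is a continuous function of
$x^j$ and of the measure $n^{-1}\sum_k\delta_{(x^k,u^k_0)}$, which converges by
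Hypothesis \ref{H:init}. Thus Hypothesis \ref{H:row} follows from Hypotheses
\ref{H:pos} and \ref{H:init}.

Alternatively, let $q$ be continuous and let the initial states be random and
$\mathcal F_0$-measurable. Suppose that, for each $j$, the $X^{jk}_0$ are
independent with laws $q_{x^jx^k}$. Under Hypothesis \ref{H:pos}, the argument
of Section \ref{sec:frozen}, applied to $\rho^{n,j}$, shows that Hypothesis
\ref{H:row} holds almost surely. Averaging over the rows gives Hypothesis
\ref{H:init}, and Theorem \ref{thm} applies conditionally on the initial states.

\subsection{Random Connectivity}
Independently sampled connections are proposed as an example in
\cite[Remark 2.3]{AM}. They need not satisfy Hypothesis \ref{H:graph}: for fair
coins $J^{jk}\in\{0,1\}$ and $\cK=1/2$, one has $Q^j=1/4$. A weighted version of
our proof, given in Appendix \ref{app:rand}, covers them nonetheless.

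\begin{proposition}\label{prop:rand}
Assume Hypotheses \ref{H:pos}, \ref{H:coef}, \ref{H:init} and \ref{H:row}, with
deterministic initial states. Let $\varphi_n\le1$ and
$n\varphi_n/\log n\to\infty$. For each $n$, let the $K^{jk}$ be independent and
$\mathcal F_0$-measurable, with
\[
\|K^{jk}\|\le C,\qquad \EE\|K^{jk}\|\le C\varphi_n,\qquad
\EE K^{jk}=\varphi_n\cK(x^j,x^k),
\]
where $\cK$ is continuous. Then \eqref{eq:main} holds almost surely.
\end{proposition}

\section{Proof Outline}\label{sec:outline}

All the processes that we compare solve the equation of a single edge and its
presynaptic neuron,
\begin{equation}\label{eq:edge}
\begin{aligned}
dz_t&=G(x,y,z_t,u_t)\,dt+\gamma(x,y,z_t,u_t)\,dW_t,\\
du_t&=\big(f(u_t)+b_t\big)dt+\sigma(y,u_t)\,d\tilde W_t.
\end{aligned}
\end{equation}
We call $(x,y)$ the \emph{label}, $B=(W,\tilde W)$ the \emph{noise}, and the
bounded progressive process $b$ the \emph{input}. For instance, $X^{jk}$ has
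label $(x^j,x^k)$, noise $(W^{jk},W^k)$ and input $I(t,x^k)+N^k_t$. The first
lemma is our only estimate on this equation.

\begin{lemma}\label{lem:path}
Let $X,X'$ solve \eqref{eq:edge} with the same noise $B$, with labels
$(x,y),(x',y')$, inputs $b,b'$ and deterministic initial states. Put
$\ell=d_\cE(x,x')+d_\cE(y,y')$, fix $\varepsilon>\|X_0-X'_0\|^2+\ell^2$, and set
$S_t=\varepsilon\vee\|X-X'\|_t^2$. Then
\begin{equation}\label{eq:path}
S_t\le2\varepsilon+C\int_0^t\big(S_s+\|b_s-b'_s\|^2\big)ds+M_t,\qquad t\le T,
\end{equation}
where $M$ is a stochastic integral against $B$ with
$d\langle M\rangle_t\le CS_t\,dt$.
\end{lemma}

Next we write the limiting system as a fixed point problem. Work in the Banach
space of bounded continuous functions $g:[0,T]\times\R^c\to\R^c$, and put
$|g|_t=\sup_{s\le t,\,v}\|g(s,v)\|$. For $X=(z,u)\in\cC$, define the element
\[
\sF(x,y,X):(t,v)\mapsto\cK(x,y)F(x,y,v,z_t)
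\]
of this space. The map $\sF$ is bounded and continuous, since $F$ is bounded and
Lipschitz. So the closed convex hull $\HH$ of its range is bounded and
separable, and the elements of $\HH$ are $C$-Lipschitz in $v$. For
$m\in\cP(\cE\times\cC)$, set
\[
\sH(x,m)=\int\sF(x,y,X)\,m(dy,dX)\in\HH,
\qquad\text{so that}\quad \sH(x,m)(t,v)=H(x,v,m_t).
\]
By Skorokhod's representation and dominated convergence, $\sH$ is jointly
continuous.

For $g\in\HH$, let $P(x,y,\xi,g)\in\cP(\cC)$ be the law of the solution of
\eqref{eq:edge} with $X_0=\xi$ and $b_t=I(t,y)+g(t,u_t)$. A \emph{field} is a
Borel map $h:\cE\to\HH$, $y\mapsto h_y$. Given a field $h$ and
$\rho\in\cP(\cE\times\XX)$, let $\Lambda^h(x,\rho)$ be the law of $(y,X)$ when
$(y,\xi)\sim\rho$ and then $X\sim P(x,y,\xi,h_y)$. Define
\[
\mu^h_x=\Lambda^h(x,\rho_x),\qquad
\mu^h=\mu_\cE(dx)\,\mu^h_x(dy,dX),\qquad
\Phi(h)_x=\sH(x,\mu^h_x),
\]
and write $\|h-h'\|_2^2=\int|h_y-h'_y|_T^2\,\mu_\cE(dy)$.

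\begin{lemma}\label{lem:fix}
The map $P$ is continuous, so the objects above are well defined and $\Phi$ maps
fields to fields. It has a unique fixed point $h^*$, and for all fields $h,h'$,
\begin{equation}\label{eq:lip}
\|\Phi(h)-\Phi(h')\|_2+d_W(\mu^h,\mu^{h'})\le C\|h-h'\|_2 .
\end{equation}
\end{lemma}

Now fix a \emph{continuous} field $h$. The frozen network
$\bar X^{jk}=(\bar z^{jk},\bar u^k)$ solves \eqref{eq:net}, with the same
initial states and noises, but with $N^j_t$ replaced by $h_{x^j}(t,\bar u^j_t)$.
Let $\bar\mu^n$ be its empirical measure, and put
\[
\bar\mu^{n,j}=n^{-1}\sum_k\delta_{(x^k,\bar X^{jk})},\qquad
r_n=n^{-1}\sum_j\big|\sH(x^j,\bar\mu^{n,j})-h_{x^j}\big|_T^2 .
\]
Thus $r_n$ compares the field that the frozen network generates with the field
that drives it.

\begin{lemma}\label{lem:lln}
Under Hypothesis \ref{H:row}, almost surely $\bar\mu^n\to\mu^h$ and
$r_n\to\|\Phi(h)-h\|_2^2$.
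\end{lemma}

\begin{lemma}\label{lem:couple}
Almost surely, for all large $n$,
\[
n^{-2}\sum_{j,k}\|X^{jk}-\bar X^{jk}\|_T^2\le
C\Big(\delta_n+r_n+\frac{\log n}{n}\Big),
\]
where $C$ does not depend on $h$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm}]
Given a solution of \eqref{eq:lim}, put $h_\theta=\sH(\theta,\mu_\theta)$. Then
$X_{\eta\theta}$ solves \eqref{eq:edge} with label $(\eta,\theta)$ and input
$I(t,\theta)+h_\theta(t,u_t)$. Hence $\mu_\eta=\mu^h_\eta$ and $\Phi(h)=h$. So
$h=h^*$, and pathwise uniqueness determines $X_{\eta\theta}$. Conversely, the
solutions of \eqref{eq:edge} built in this way from $h^*$ solve \eqref{eq:lim}.
This proves the first assertion, and shows that $\mu=\mu^{h^*}$.

Let $h$ be a continuous field. We couple $\hat\mu^n$ and $\bar\mu^n$ by matching
indices. By Lemmas \ref{lem:lln} and \ref{lem:couple}, and then \eqref{eq:lip}
with $h'=h^*=\Phi(h^*)$, almost surely
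\begin{equation}\label{eq:final}
\limsup_{n\to\infty}d_W(\hat\mu^n,\mu)\le
C\|\Phi(h)-h\|_2+d_W(\mu^h,\mu)\le C\|h-h^*\|_2 .
\end{equation}
By Lusin's theorem, $h^*$ is continuous on a compact set of $\mu_\cE$-measure
arbitrarily close to $1$. A continuous map from a closed subset of a metric
space into a convex subset of a normed space extends continuously, with values
in that convex set \cite[Theorem 4.1]{Du}. Since $\HH$ is convex and bounded, we
obtain a sequence of continuous fields $h$ with $\|h-h^*\|_2\to0$. Applying
\eqref{eq:final} along this sequence proves \eqref{eq:main}.
\end{proof}

\section{Proof Details}\label{sec:details}

The four subsections prove Lemmas \ref{lem:path}--\ref{lem:couple} in turn.

\subsection{Controlling the Running Maximum}
\begin{proof}[Proof of Lemma \ref{lem:path}]
Put $\Delta=X-X'$ and $Y=\|\Delta\|^2$, and let $\Theta$ be the difference of
the two diffusion matrices. Both $Y$ and $\ell^2$ are at most $S$. Hence
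Hypothesis \ref{H:coef} and It\^o's formula give $\|\Theta\|^2\le C(1\wedge S)$
and
\[
dY_t=a_t\,dt+2\langle\Theta_t^T\Delta_t,dB_t\rangle,\qquad
a_t\le C\big(S_t+\|b_t-b'_t\|^2\big).
\]
Set $V=S+Y^2/S$, so that $S\le V\le2S$ and $V_0\le2\varepsilon$. As $S$ is
continuous, nondecreasing and positive,
\[
dV=\Big(1-\frac{Y^2}{S^2}\Big)dS+\frac{2Y}{S}\,dY+\frac1S\,d\langle Y\rangle .
\]
The first term vanishes, because $S$ increases only when $Y=S$. In the second,
$0\le2Y/S\le2$. The third is at most $4\|\Theta\|^2dt\le CS\,dt$. This proves
\eqref{eq:path} with $dM=4(Y/S)\langle\Theta^T\Delta,dB\rangle$, and
$d\langle M\rangle\le16\|\Theta\|^2Y\,dt\le CS\,dt$.
\end{proof}

\subsection{Well-Posedness of the Limiting System}
\begin{proof}[Proof of Lemma \ref{lem:fix}]
Let $X,X'$ be the solutions that define $P(x,y,\xi,g)$ and $P(x',y',\xi',g')$,
driven by the same noise. Their inputs satisfy
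\[
\|b_s-b'_s\|\le\|I(s,y)-I(s,y')\|+|g-g'|_s+C\|X_s-X'_s\|.
\]
Take expectations in \eqref{eq:path}, after localizing, apply Gronwall's
inequality, and let $\varepsilon$ decrease to $\|\xi-\xi'\|^2+\ell^2$. This
gives
\begin{equation}\label{eq:mean}
\EE\|X-X'\|_t^2\le C\Big(\|\xi-\xi'\|^2+\ell^2
+\int_0^t\big(\|I(s,y)-I(s,y')\|^2+|g-g'|_s^2\big)ds\Big).
\end{equation}
By dominated convergence, $P$ is continuous.

Now couple $\mu^h_x$ and $\mu^{h'}_x$ by using the same $(y,\xi)\sim\rho_x$ and
the same noise. Since $y\sim\mu_\cE$ and $F$ is Lipschitz, \eqref{eq:mean}
yields, for every $x$,
\[
|\Phi(h)_x-\Phi(h')_x|_t^2\le C\,\EE\|X-X'\|_t^2
\le C\int_0^t\!\int_\cE|h_y-h'_y|_s^2\,\mu_\cE(dy)\,ds .
\]
Taking $t=T$ and integrating over $x$ proves \eqref{eq:lip}. Iterating instead
shows that $\Phi^p$ has Lipschitz constant at most $((CT)^p/p!)^{1/2}$ for the
complete metric $\sup_y|h_y-h'_y|_T$ on fields. Some power of $\Phi$ is
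therefore a contraction, and $\Phi$ has a unique fixed point.
\end{proof}

\subsection{Convergence of the Frozen Network}\label{sec:frozen}
\begin{proof}[Proof of Lemma \ref{lem:lln}]
The weak topology of $\cP(\cE\times\cC)$ is induced by a metric
$\mathsf d(m,m')=\sum_i2^{-i}|m(\psi_i)-m'(\psi_i)|$, where the $\psi_i$ are
continuous and $|\psi_i|\le1$ \cite[Theorem II.6.6]{Pa}. The path $\bar X^{jk}$
is a function of $(W^{jk},W^k)$. So for fixed $j$ these paths are independent,
and $\bar\mu^{n,j}$ has mean $m^{n,j}:=\Lambda^h(x^j,\rho^{n,j})$. By
Hoeffding's inequality and a union bound,
\[
\PP\Big(\max_j|\bar\mu^{n,j}(\psi_i)-m^{n,j}(\psi_i)|>\epsilon\Big)
\le2ne^{-n\epsilon^2/2}.
\]
The Borel--Cantelli lemma gives $\max_j\mathsf d(\bar\mu^{n,j},m^{n,j})\to0$
almost surely. Since $P$ and $h$ are continuous, so is $\Lambda^h$. Hypothesis
\ref{H:row} and the continuous mapping theorem now show that, almost surely,
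\[
n^{-1}\sum_j\delta_{(x^j,\bar\mu^{n,j})}\longrightarrow
\text{the law of }(x,\mu^h_x),\qquad x\sim\mu_\cE .
\]
The two claims follow by integrating the bounded continuous functions
$(x,m)\mapsto m(\psi(x,\cdot))$, for $\psi\in C_b(\cE\times\cE\times\cC)$, and
$(x,m)\mapsto|\sH(x,m)-h_x|_T^2$.
\end{proof}

\subsection{The Coupling Estimate}\label{sec:couple}
\begin{proof}[Proof of Lemma \ref{lem:couple}]
Apply Lemma \ref{lem:path} to each pair $X^{jk},\bar X^{jk}$, with $\ell=0$ and
$\varepsilon=1/n$. Denote the resulting processes by $S^{jk},M^{jk}$, and put
\[
D=n^{-2}\sum_{j,k}S^{jk},\qquad M=n^{-2}\sum_{j,k}M^{jk}.
\]
The inputs to neuron $j$ in the two networks differ by
$e^j_t=N^j_t-h_{x^j}(t,\bar u^j_t)$. Write $\cK^{jk}=\cK(x^j,x^k)$ and
$F^{jk}_t=F(x^j,x^k,u^j_t,z^{jk}_t)$, and define $\bar F^{jk}_t$ in the same way
from the frozen network. Then
\begin{multline}\label{eq:split}
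e^j_t=\frac1n\sum_k(J^{jk}-\cK^{jk})F^{jk}_t
+\frac1n\sum_k\cK^{jk}(F^{jk}_t-\bar F^{jk}_t)\\
+\big(\sH(x^j,\bar\mu^{n,j})-h_{x^j}\big)(t,\bar u^j_t).
\end{multline}
The mean squares over $j$ of these three terms are at most $C\delta_n$, $CD_t$
and $r_n$. The first bound holds because $F$ is bounded, and the second because
$F$ is Lipschitz. Averaging \eqref{eq:path} over $j,k$ therefore gives
\begin{equation}\label{eq:avg}
D_t\le\frac2n+C(\delta_n+r_n)+C\int_0^tD_s\,ds+M_t .
\end{equation}

The integral $M^{jk}$ is driven by $(W^{jk},W^k)$, so terms with different $k$
are orthogonal. By the Cauchy--Schwarz inequality in $j$,
\begin{equation}\label{eq:qv}
\langle M\rangle_t=n^{-4}\sum_k\Big\langle\sum_jM^{jk}\Big\rangle_t
\le n^{-3}\sum_{j,k}\langle M^{jk}\rangle_t\le\frac Cn\int_0^tD_s\,ds .
\end{equation}
The positive supermartingale $\exp(nM_t-n^2\langle M\rangle_t/2)$ starts at $1$,
so it reaches $n^2$ with probability at most $n^{-2}$. By the Borel--Cantelli
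lemma, almost surely for all large $n$ and all $t\le T$,
\[
M_t\le\frac{2\log n}{n}+\frac n2\langle M\rangle_t
\le\frac{2\log n}{n}+C\int_0^tD_s\,ds .
\]
Insert this in \eqref{eq:avg} and apply Gronwall's inequality path by path.
\end{proof}

\appendix

\section{Necessity of Row Consistency}\label{app:nec}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
The measures in Hypothesis \ref{H:row} are tight. Indeed, given $\epsilon>0$,
Hypothesis \ref{H:init} provides compact sets $A_i\subset\cE\times\XX$ with
$n^{-1}\sum_j\rho^{n,j}(A_i)\ge1-\epsilon4^{-i}$ for all $n,i\ge1$. By Markov's
inequality, all but a fraction $\epsilon$ of the rows lie in the compact set
$\{\rho:\rho(A_i)\ge1-2^{-i}\text{ for all }i\}$. Let $(\theta,R)$ be
distributed according to a subsequential limit. Then $\theta\sim\mu_\cE$, and we
must show that $R=\rho_\theta$ almost surely.

Fix a bounded Lipschitz $\psi:\cE\times\R^d\to\R$, a matrix
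$A\in\R^{d\times c}$, a unit vector $e\in\R^c$ and $t\le T$. For $\lambda>0$,
take
\[
G(x,y,z,u)=Au,\qquad F(x,y,v,z)=\lambda\psi(y,z)e .
\]
In the network and in the limit, every path satisfies $u_s=u_0+O(\lambda)$, and
hence $z_s=z_0+sAu_0+O(\lambda)$, with uniform constants. Put
$\Psi_t(y,z,u)=\int_0^t\psi(y,z+sAu)\,ds$. Then
\begin{align*}
\lambda^{-1}\langle u^k_t-u^k_0,e\rangle&=\rho^{n,k}(\Psi_t)+O(\lambda),\\
\lambda^{-1}\langle u_{xy,t}-u_{xy,0},e\rangle&=\rho_y(\Psi_t)+O(\lambda).
\end{align*}
Push \eqref{eq:main} forward by
$(x,y,z,u)\mapsto(y,\lambda^{-1}\langle u_t-u_0,e\rangle)$, and then let
$\lambda\to0$. It follows that $(\theta,R(\Psi_t))$ and
$(\theta,\rho_\theta(\Psi_t))$ have the same law. The latter is carried by a
graph, so $R(\Psi_t)=\rho_\theta(\Psi_t)$ almost surely. By continuity this
holds for all $t$ at once. Differentiating at $t=T$ shows that $R$ and
$\rho_\theta$ almost surely give the same integral to $\psi(y,z+TAu)$.

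Now let $\psi$ be the real or imaginary part of $g(y)e^{i\langle a,z\rangle}$,
with $g$ Lipschitz and $a\ne0$. For $b\in\R^c$, take $A=ab^T/(T\|a\|^2)$. Then
$R$ and $\rho_\theta$ agree almost surely on
$g(y)e^{i\langle a,z\rangle+i\langle b,u\rangle}$. Countably many of these
functions determine a measure on $\cE\times\XX$, so $R=\rho_\theta$ almost
surely.
\end{proof}

\section{Independent Random Connections}\label{app:rand}

\begin{proof}[Proof of Proposition \ref{prop:rand}]
Only Lemma \ref{lem:couple} involves the weights, and we modify its proof. We
use Bernstein's inequality \cite[Chapter 2]{BLM} in the following form. If $n$
independent centred real variables have size and variance at most $C/\varphi_n$,
then for $0<\epsilon\le1$ their average exceeds $\epsilon$ in absolute value
with probability at most $2e^{-\kappa\epsilon^2n\varphi_n}$. Here $\kappa>0$
depends only on $C$.

Put $w^{jk}=1+\|J^{jk}\|$. By this inequality and the Borel--Cantelli lemma,
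almost surely for large $n$, every row sum and every column sum of $w$ is at
most $Cn$. In Section \ref{sec:couple}, redefine
\[
D=n^{-2}\sum_{j,k}w^{jk}S^{jk},\qquad M=n^{-2}\sum_{j,k}w^{jk}M^{jk}.
\]
The $w^{jk}$ are $\mathcal F_0$-measurable, so $M$ is still a local martingale.
By the column bound,
$n^{-2}\sum_{j,k}w^{jk}\|e^k_t\|^2\le Cn^{-1}\sum_k\|e^k_t\|^2$. The same bound
and the weighted Cauchy--Schwarz inequality give
$\langle M\rangle_t\le Cn^{-1}\int_0^tD_s\,ds$, as in \eqref{eq:qv}.

Rewrite the sum of the first two terms in \eqref{eq:split} as
\[
E^j_t+\frac1n\sum_kJ^{jk}(F^{jk}_t-\bar F^{jk}_t),\qquad
E^j_t=\frac1n\sum_k(J^{jk}-\cK^{jk})\bar F^{jk}_t .
\]
By the row bound and the Cauchy--Schwarz inequality, the second summand has mean
square at most $CD_t$. Since $w^{jk}\ge1$, the rest of the proof gives Lemma
\ref{lem:couple} with $\delta_n$ replaced by
\[
\tilde\delta_n=n^{-1}\sum_j\int_0^T\|E^j_t\|^2dt .
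\]

The frozen network is independent of the weights. Conditioning on it and
applying Bernstein's inequality to each coordinate gives
$\PP(\|E^j_t\|>\epsilon)\le Ce^{-\kappa\epsilon^2n\varphi_n}$, with a smaller
$\kappa$. Also $\|E^j_t\|\le C/\varphi_n\le Cn$ for large $n$. Hence
\[
\EE\big(\tilde\delta_n-T\epsilon^2\big)^+\le Cn^2e^{-\kappa\epsilon^2n\varphi_n},
\]
which is summable for each $\epsilon\in(0,1]$. Thus $\tilde\delta_n\to0$ almost
surely, and the proof of Theorem \ref{thm} applies unchanged.
\end{proof}

\end{document}
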